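# An Equilibrium Strategy for Defending Stable Linear Gaussian Plants From False Data Injection by Attackers With Their Own Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We solve the zero-sum game between a regulator and an attacker who falsifies its meter readings, for known stable linear Gaussian plants with long-run average quadratic loss. The attacker has linear sensors of its own, so it may know more than the defender in some respects and less in others. We require two rank conditions, which hold when every meter and sensor has its own independent noise. Both players may use nonlinear, randomized and history-dependent strategies, and the defender must limit its false-alarm probability. We prove that the game has a saddle point and that its value is given by a finite semidefinite program. The equilibrium attack is a linear filter plus Gaussian noise. The equilibrium defense combines a modified Kalman gain, a vanishing watermark and threshold tests. We also give a necessary and sufficient condition for a defender to be able to expose every attack of positive power. In the scalar case, the condition is generically the sign of a winding number.**

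***Index Terms*—False data injection, zero-sum games, dynamic watermarking, side information.**

## I. Introduction

A VOLTAGE regulator in a smart grid acts on readings that arrive over a network. An intruder who alters them can turn the regulator against the grid. The operator can fall back on a backup meter, but should do so only on evidence. The operator thus needs to know how to look for an attack, and how far to trust the readings while none has been found.

Hao *et al.* [9], building on [12], treat this conflict as a Markov game. Their adaptive strategy, which follows AWESOME [6], aims at two criteria from [4]: best response to a stationary attacker, and equilibrium in self-play. To obtain a finite game, they let the attacker replace the voltage $v$ by $kv+b$ for a few values of $k$, and they let the defender choose among a few thresholds. Their algorithm observes the attacker's actions, and transmission noise is left to future work. This leaves open the game that the finite model stands for. What is its equilibrium when all attacks and defenses are allowed? Is anything lost by using linear attacks and threshold detectors? How close can a defender come to a best response when it cannot see what the attacker does?

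Transmission noise shows where the difficulty lies. The attacker of [9] knows the actual voltage, while the defender would receive only a noisy copy. Neither player's information then contains the other's.

Earlier work addresses parts of the problem. Mo and Sinopoli [13] add a secret random watermark to the commands to expose replay, and [19] considers a better informed attacker. Satchidanandan and Kumar [16] prove that, for several classes of plants, malicious sensors that pass suitable tests can add only distortion of zero power. The protection offered by honest sensors is studied in [17]. Hespanhol *et al.* [10] treat general linear plants but a parametric family of attacks, and they point out the gap between these two kinds of result. Stealthy attacks against a fixed Kalman filter are analyzed in [2], [3], and a class of linear attacks using the attacker's own sensor is optimized in [8]. To our knowledge, none of these works determines the value when the controller, the detector and the attack are all unrestricted and the attacker has separate information.

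We determine this value for known stable linear Gaussian plants, under the rank conditions (A1) and (A2) below. The answer depends on one compact convex set $\mathcal G$ of matrices: the Kalman gains that would be correct under the various undetectable linear attacks.

- The equilibrium defense uses a gain of least norm in $\mathcal G$, and the equilibrium attack is linear (Theorems 1 and 3).
- Every admissible defense is matched by one with a fixed gain, simultaneously in the worst case and against each undetectable linear attack. The least possible shortfall from a best response is the squared circumradius of $\mathcal G$ (Theorems 2 and 3).
- The set $\mathcal G$ is described exactly by finite linear matrix inequalities (Theorem 4).
- The zero-distortion guarantee of [16] is attainable if and only if the attacker has no *fresh statistic*, a notion defined in Section III-D (Theorem 5).

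These results concern the continuous model behind [9], not general finite Markov games. They are asymptotic, and we prove no convergence rates. The watermark and correlation tests come from [13], [16]. We also use parity relations from fault detection [5], the least-favorable-model argument of robust filtering [18], and classical results on Hankel operators [7], [14].

Section II defines the game. Section III gives the strategy and the proofs. Section IV solves a regulator with transmission noise in closed form, and Section V concludes.

## II. Problem Formulation

We write $q$ for the unit delay. A filter $X(q)=\sum_jX_jq^j$ has real matrix coefficients, and $X^*(q)=X(1/q)^\top$. It is *causal* if $X_j=0$ for $j<0$. It is *stable* if it is rational with no pole in $|q|\le1$. The Hardy spaces $H^2$ and $H^\infty$ consist of the causal filters that are square integrable and bounded, respectively, on the unit circle. Inequalities between filters hold almost everywhere on that circle.

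### A. Threat Model

The plant is

$$x_{t+1}=Ax_t+Bu_t+B_\xi\xi_t,\qquad y_t=Cx_t+D_\xi\xi_t. \tag{1}$$

Here $u_t$ is the command and $y_t\in\mathbb R^p$ is the reading that would arrive without an attack. The vectors $\xi_t$, $t\in\mathbb Z$, are independent standard Gaussian and collect all disturbances and noises. Both players know the model.

Play starts in round 1. Before that, $u_t=0$ and the plant is stationary. We write $x=x^\circ+x^u$ and $y=y^\circ+G_uu$, where $x^\circ$ and $y^\circ=G\xi$ are the stationary responses to the noise, and

$$G=D_\xi+qC(I-qA)^{-1}B_\xi,\qquad G_u=qC(I-qA)^{-1}B.$$

*1) Attack:* The attacker observes

$$o=O_\xi\,\xi+O_u\,u, \tag{2}$$

where $O=[O_\xi,\ O_u]$ is a stable filter. This covers tapped meters, tapped commands, private sensors and delays. Transmission noise is a component of $\xi$ that enters $y$ but not $o$. Attackers who pool their observations count as one attacker.

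The attacker can write in a subspace $\mathcal E\subseteq\mathbb R^p$. In round $t\ge1$ it chooses $a_t\in\mathcal E$ as any measurable function of $(o_s)_{-\infty<s\le t}$ and of private randomness. The defender receives $z_t=y_t+a_t$. Let $P$ be the orthogonal projection onto $\mathcal E^\perp$, so that $Py$ is the protected part of the readings.

*2) Defense:* The defender chooses $u_t$ as any measurable function of $z_1,\dots,z_{t-1}$ and of private randomness. After seeing $z_t$ it may raise an alarm, which brings in the backup meters and ends the game. Fix $\delta\in(0,1)$. A defender is *admissible* if, when $a\equiv0$, it ever raises the alarm with probability at most $\delta$.

We assume the following throughout.

- **(A1)** All eigenvalues of $A$ have modulus less than one, and $G(q)$ has full row rank for $|q|=1$.
- **(A2)** $O(q)$ has full row rank for $0<|q|\le1$.

Both rank conditions hold if each meter and each sensor has its own independent white noise. They still hold if the attacker also reads some commands exactly.

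### B. The Game

The loss in round $t$ is $|u_t+Kx_t|^2$ for a given matrix $K$. This is the usual quadratic regulation cost after completing the square, with $K$ the optimal state feedback and the inputs suitably scaled. Let $\bar J_T$ be the average loss over rounds $1,\dots,T$.

The *damage* of a pair of strategies is the least $J\in[0,\infty]$ such that, with probability one, either the alarm is raised or $\limsup_T\bar J_T\le J$. An admissible defender minimizes the damage and the attacker maximizes it.

By (A1) there is a stable filter $W$ with a stable inverse such that $\nu=Wy^\circ$ is standard white noise. The nominal Kalman gain is $L=\mathbb E[x^\circ_{t+1}\nu_t^\top]$. For matrices of the same shape as $L$, define the semi-inner product

$$\langle\Gamma,\Gamma'\rangle=\sum_{j\ge0}\operatorname{tr}\big[(KA^j\Gamma)^\top KA^j\Gamma'\big],\qquad \|\Gamma\|^2=\langle\Gamma,\Gamma\rangle .$$

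Let $J_{\rm off}=\mathbb E|Kx_t^\circ|^2$ be the loss with the regulator switched off, and put

$$J(\Gamma,\Gamma')=J_{\rm off}+\|\Gamma\|^2-2\langle\Gamma,\Gamma'\rangle=J_{\rm off}-\|\Gamma'\|^2+\|\Gamma-\Gamma'\|^2. \tag{3}$$

This will be the loss of using gain $\Gamma$ when $\Gamma'$ is correct. The optimal loss without an attack is $J_0=J(L,L)$.

## III. Equilibrium Protection

### A. GGS: The Guarded-Gain Strategy

We first isolate the part of the attacker's observations that it can use without being caught. Let $N$ be a polynomial matrix whose rows form a basis of the left kernel of the rational matrix

$$[\,O_u,\ \ O_\xi G^*P\,].$$

By the Smith form [11], we may choose $N$ to have a polynomial right inverse. Since $NO=[NO_\xi,0]$, (A2) shows that $NO_\xi$ has full row rank on the circle. Spectral factorization gives $NO_\xi=FM$, where $F$, $F^{-1}$ and $M$ are stable and $MM^*=I$.

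*Definition 1:* The *usable signal* is $\iota=F^{-1}No=M\xi$. Its cross-spectrum with the readings is $Y=GM^*$.

The signal $\iota$ is standard white noise, and the attacker can compute it causally. It is unaffected by the commands. It is also uncorrelated with $Py^\circ$ at all lags, that is, $PY=0$. If the kernel is trivial, $\iota$ is empty and the set $\mathcal S$ below is $\{0\}$.

*Definition 2:* Let

$$\mathcal S=\{\Psi\in H^\infty:\ (Y+\Psi)(Y+\Psi)^*\preceq YY^*\}. \tag{4}$$

For $\Psi\in\mathcal S$, the *linear attack* $\Psi$ is $a=\Psi\iota+b$. Here $b$ is a privately generated stationary Gaussian process with spectral density $YY^*-(Y+\Psi)(Y+\Psi)^*$.

Because $PY=0$, (4) forces $P\Psi=0$ and $Pb=0$, so this attack is legal. The choice $\Psi=0$ is no attack. For the analysis, we define $a_t$ by the same formula for all $t\in\mathbb Z$. The spectral density of $y^\circ+a$ is

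$$GG^*+\Psi Y^*+Y\Psi^*+\Psi\Psi^*+YY^*-(Y+\Psi)(Y+\Psi)^*=GG^*.$$

Thus $y^\circ+a$ has exactly the law of $y^\circ$, and $\rho^\Psi=W(y^\circ+a)$ is standard white noise.

*Definition 3:* The *gain set* is $\mathcal G=\{L(\Psi):\Psi\in\mathcal S\}$, where $L(\Psi)=\mathbb E[x^\circ_{t+1}(\rho_t^\Psi)^\top]$.

With $L_\iota=\mathbb E[x^\circ_{t+1}\iota_t^\top]$, we have

$$L(\Psi)=\sum_{j\ge0}A^jB_\xi\big(W(G+\Psi M)\big)_j^\top=L+\sum_{j\ge0}A^jL_\iota(W\Psi)_j^\top. \tag{5}$$

The set $\mathcal S$ is convex, closed and bounded in $H^2$, hence weakly compact. So $\mathcal G$ is compact and convex, and it contains $L$.

The strategy GGS$(\Gamma)$ is given in Algorithm 1. It tests the readings against the nominal model, but it controls with the gain $\Gamma$.

---
**Algorithm 1** GGS$(\Gamma)$ with threshold $h$

Set $\hat x_1=0$. In each round $t=1,2,\dots$:

1. Draw $e_t\sim\mathcal N(0,t^{-1/4}I)$ privately, and set $\tilde e_t=t^{1/4}e_t$.
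2. Apply $u_t=-K\hat x_t+e_t$.
3. Receive $z_t$. Compute $\rho_t=\big(W(z-G_uu)\big)_t$, with the filters started at rest in round 1.
4. Raise the alarm if, for some integer $0\le j\le\log t$, an entry of
$$\sum_{s=j+1}^t\big(\rho_s\rho_{s-j}^\top-\mathbf 1_{\{j=0\}}I\big)\qquad\text{or}\qquad\sum_{s=j+1}^t\rho_s\tilde e_{s-j}^\top$$
exceeds $h(j+1)t^{3/4}$ in absolute value.
5. Set $\hat x_{t+1}=A\hat x_t+Bu_t+\Gamma\rho_t$.

---

### B. Properties of the GGS

Call a pair of finitely supported sequences $(\bar\xi_s,\bar u_s)_{s\le0}$ *masked* if $(O_\xi\bar\xi+O_u\bar u)_s=0$ for all $s\le0$. Up to time 0, the attacker cannot see such a change in the noise and the commands.

*Lemma 1:* Let $f\in H^2$ be a row with $\sum_{j\ge0}f_j\bar\xi_{-j}=0$ for every masked pair. Then $f=\psi O_\xi$ for a row $\psi\in H^2$ with $\psi O_u=0$.

*Proof:* By (A2) and the Smith–McMillan form, there are a stable $O'$ and an integer $k\ge0$ with $OO'=q^kI$.

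Fix $t>k$ and consider pairs supported on $(-t,0]$. The functional $\sum_jf_j\bar\xi_{-j}$ vanishes whenever the observations on $(-t,0]$ vanish. It is therefore a linear function of those observations. In other words, $[f,0]\equiv\psi^{(t)}O \pmod{q^t}$ for some polynomial row $\psi^{(t)}$.

Multiplying by $O'$ gives $[f,0]O'\equiv q^k\psi^{(t)}\pmod{q^t}$. Hence $\psi=q^{-k}[f,0]O'$ belongs to $H^2$ and agrees with $\psi^{(t)}$ modulo $q^{t-k}$. Letting $t\to\infty$ gives $\psi O=[f,0]$. ■

*Theorem 1:* There is a threshold $h$ for which GGS$(\Gamma)$ is admissible for every $\Gamma$. Against every attacker, its damage is at most $\max_{\Gamma'\in\mathcal G}J(\Gamma,\Gamma')$. Against the linear attack $\Psi$, its damage is $J(\Gamma,L(\Psi))$.

*Proof:* We let the algorithm run forever, ignoring the alarm. After bounding false alarms, we show that on almost every path without an alarm, the limiting empirical covariances are those of a linear attack.

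*Step 1: False alarms.* Let $\nu'$ and $d$ be the outputs of $W$, started at rest in round 1, with inputs $y^\circ$ and $a$. Then $\rho=\nu'+d$. The difference $\nu'_t-\nu_t$ is Gaussian with exponentially decaying variance.

Replace $\rho$ by $\nu$ in the test sums. Each entry becomes a martingale whose increment in round $s$ has variance at most $2s^{1/4}$. Since $\sum_ss^{1/4-3/2}<\infty$, the Hájek–Rényi inequality shows that the entry ever exceeds $\lambda t^{3/4}$ with probability $O(\lambda^{-2})$, uniformly in $j$.

Replacing $\nu$ by $\nu'$ changes the entry, for all $t$, by at most a random variable whose second moment is bounded uniformly in $j$. The same tail bound therefore holds for $\nu'$. Summing over $j$ bounds the false-alarm probability by $O(h^{-2})$, which is at most $\delta$ for large $h$. The tail bound also shows that, almost surely,

$$\frac1T\sum_{j<t\le T}\nu'_t\tilde e_{t-j}^\top\to0\qquad\text{for every }j\ge0.$$

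Now fix any attacker, and let $\mathcal A$ be the event that no alarm occurs. Almost surely on $\mathcal A$, the empirical autocovariances of $\rho$ converge to those of standard white noise, and

$$\sum_{t\le T}|d_t|^2=O(T),\qquad \frac1T\sum_{j<t\le T}d_t\tilde e_{t-j}^\top\to0\quad(j\ge0). \tag{6}$$

*Step 2: What the attacker cannot correlate with.* The closed loop is linear in $(\xi,e,a)$. So $o_t$ is the sum of a linear function of $a_1,\dots,a_{t-1}$ and the observation $o^\circ_t$ that would occur with $a\equiv0$. By induction, $a_t$ and $d_t$ are functions of $(o^\circ_s)_{s\le t}$ and the attacker's randomness.

Take a masked pair supported on $[-k,0]$. Since $e_t$ enters $u_t$ additively, we can choose $\bar e_{-k},\dots,\bar e_0$ recursively so that the following holds for every $t>k$. If $(\xi,e)$ is changed by $(\bar\xi,\bar e)$ on the rounds $t-k,\dots,t$ of the attack-free loop, then $u$ changes by $\bar u$ on those rounds. This change leaves $(o^\circ_s)_{s\le t}$ unaltered. Define

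$$\eta_t=\sum_{j=0}^k\big(\bar\xi_{-j}^\top\xi_{t-j}+\bar e_{-j}^\top\tilde e_{t-j}\big).$$

We have $\mathbb E[\xi_{t-j}\eta_t]=\bar\xi_{-j}$ and $\mathbb E[e_{t-j}\eta_t]=\bar e_{-j}$. By linearity, $\mathbb E[o^\circ_s\eta_t]$ is the change in $o_s^\circ$ just described, which is zero for $s\le t$. All these variables are jointly Gaussian. Hence $\eta_t$ is independent of the $\sigma$-field generated by $d_t$, the attacker's randomness, and $(\xi_s,e_s)_{s<t-k}$.

It follows that, along each residue class modulo $k+1$, the partial sums of $d_t\eta_t/t$ form a local martingale. Its predictable variation is at most a constant times $\sum_t|d_t|^2t^{1/4-2}$, which is finite on $\mathcal A$ by (6). The series therefore converges almost surely on $\mathcal A$, and Kronecker's lemma gives $T^{-1}\sum_{k<t\le T}d_t\eta_t\to0$. Using (6) again,

$$\frac1T\sum_{t\le T}d_t\sum_{j=0}^k\bar\xi_{-j}^\top\xi_{t-j}\to0. \tag{7}$$

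The same martingale argument gives

$$\frac1T\sum_{t\le T}d_t\xi_{t+i}^\top\to0\qquad(i\ge1). \tag{8}$$

The masked pairs have a countable basis. So, almost surely on $\mathcal A$, all the relations (7) and (8) hold together.

*Step 3: Limit points are linear attacks.* Fix such a path, on which the ergodic theorem also holds for $\xi$, $\nu$ and $x^\circ$. Any sequence of horizons tending to infinity has a subsequence along which

$$\Phi_j=\lim\frac1T\sum_{t\le T}\rho_t\xi_{t-j}^\top$$

exists for every $j\in\mathbb Z$. These limits commute with stable filters, because all signals involved have bounded mean square.

Both $\rho$ and $\xi$ are empirically white. For finitely supported rows $f$ and $g$, the Cauchy–Schwarz inequality thus bounds the limiting average of $(f\rho)_t(g\xi)_t$ by $\|f\|_2\|g\|_2$. That average is the $L^2$ inner product of $f\Phi$ and $g$. Hence $\|\Phi\|_\infty\le1$.

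The limiting cross-covariance of $d$ with $\xi$ is $\Phi-WG$. It is causal by (8), and its rows satisfy the hypothesis of Lemma 1 by (7). So $D=W^{-1}(\Phi-WG)$ has the form

$$D=\psi O_\xi,\qquad \psi\in H^2,\qquad \psi O_u=0.$$

Moreover, $D$ is the limiting cross-covariance of $a$ with $\xi$, so $PD=0$. The bound on $\Phi$ says that

$$\Sigma:=GG^*-(G+D)(G+D)^*\succeq0.$$

Since $P\Sigma P=0$, we get $\Sigma P=0$, that is, $DG^*P=0$. Thus $\psi$ annihilates $[O_u,\ O_\xi G^*P]$. As $N$ has a polynomial right inverse, $\psi=\psi'N$ with $\psi'\in H^2$.

Put $\Psi=\psi'F$. Then $D=\Psi M$, and $\Psi=DM^*$ is bounded. The inequality $\Sigma\succeq0$ is exactly (4). We have shown that

$$\Phi=W(G+\Psi M)\quad\text{for some }\Psi\in\mathcal S. \tag{9}$$

*Step 4: The loss.* We have $\hat x=x^u+m$, where $m_t=\sum_{i=0}^{t-2}A^i\Gamma\rho_{t-1-i}$. Hence

$$u_t+Kx_t=K(x_t^\circ-m_t)+e_t.$$

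The averages of $|e_t|^2$, $|Kx_t^\circ|^2$ and $|Km_t|^2$ tend to $0$, $J_{\rm off}$ and $\|\Gamma\|^2$. By (5) and (9), the average of $x_t^\circ\rho_{t-1-i}^\top$ tends to $A^iL(\Psi)$ along the subsequence. So $\bar J_T\to J(\Gamma,L(\Psi))$ along it. Starting from horizons that realize $\limsup_T\bar J_T$ proves the general bound.

Under the linear attack $\Psi$, the ergodic theorem gives (9) with that same $\Psi$ along the full sequence. Also $\Pr(\mathcal A)\ge1-\delta>0$, because $y^\circ+a$ has the law of $y^\circ$ and is independent of $e$. This proves the last claim. ■

The next theorem shows that no other defense does better.

*Theorem 2:* Fix any admissible defender.

(a) Under a linear attack $\Psi\in\mathcal S$, its alarm probability equals its false-alarm probability. Almost surely on the event of no alarm, $\liminf_T\bar J_T\ge J_{\rm off}-\|L(\Psi)\|^2$.

(b) There is a single $\Gamma\in\mathcal G$ such that, for every $\Psi\in\mathcal S$, the damage under attack $\Psi$ is at least $J(\Gamma,L(\Psi))$.

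*Proof:* Write $\rho=\rho^\Psi$. The defender knows its own commands, and $z-G_uu=W^{-1}\rho$. Hence $c_t=u_t+Kx_t^u$ is a function of its randomness and $(\rho_s)_{s<t}$. Set $c_t=0$ after an alarm. Neither these functions, nor the alarm rule, nor the law of $\rho$ depends on $\Psi$. This proves the first sentence of (a).

Let $m_t=\mathbb E[x_t^\circ\mid(\rho_s)_{s<t}]=\sum_{i\ge0}A^iL(\Psi)\rho_{t-1-i}$, and put

$$g_t=c_t+Km_t,\qquad \varepsilon_t=K(x_t^\circ-m_t).$$

Until an alarm, the loss is $|g_t+\varepsilon_t|^2$. The stationary Gaussian process $\varepsilon$ has spectral density at most $\kappa I$ for some $\kappa>0$. The average of $|\varepsilon_t|^2$ tends almost surely to $J_{\rm off}-\|L(\Psi)\|^2$.

We now bound the cross term. Fix $T$. Since $\varepsilon_t$ is uncorrelated with $(\rho_s)_{s<t}$, we can write

$$\varepsilon_t=\sum_{s=t}^TE_{ts}\rho_s+\varepsilon'_t\qquad(1\le t\le T),$$

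where $\varepsilon'$ is independent of $(\rho_s)_{s\le T}$ and of the defender's randomness. Then

$$\sum_tg_t^\top\varepsilon_t=\sum_sf_s^\top\rho_s+\sum_tg_t^\top\varepsilon'_t,\qquad f_s=\sum_{t\le s}E_{ts}^\top g_t.$$

Each $f_s$ is determined before $\rho_s$. The sum of $\sum_s|f_s|^2$ and the conditional variance of the last term is the covariance form of $\varepsilon$ evaluated at $g$. It is therefore at most $\kappa\sum_t|g_t|^2$. Integrating over $\varepsilon'$, and then over $\rho_T,\dots,\rho_1$, gives

$$\mathbb E\exp\Big(-\lambda\sum_{t\le T}g_t^\top\varepsilon_t-\frac{\lambda^2\kappa}2\sum_{t\le T}|g_t|^2\Big)\le1.$$

Take $\lambda=\gamma/\kappa$ with $0<\gamma<1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\sum_{t\le T}\big(2g_t^\top\varepsilon_t+\gamma|g_t|^2\big)\ge-\frac{4\kappa}\gamma\log T$$

for all large $T$. On the event of no alarm, this yields

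$$\bar J_T\ge J_{\rm off}-\|L(\Psi)\|^2+\frac{1-\gamma}T\sum_{t\le T}|c_t+Km_t|^2-o(1), \tag{10}$$

which proves (a).

For (b), take attacks $\Psi_1,\dots,\Psi_k$ with finite damages $j_1,\dots,j_k$. Let $L_i=L(\Psi_i)$, let $\pi$ be a probability vector, and set $\bar L=\sum_i\pi_iL_i\in\mathcal G$. Couple the $k$ games so that they share $\rho$ and the defender's randomness. They then share $c$ and the event of no alarm, which has positive probability.

Let $m^i$ be the process $m$ of game $i$, and let $\bar m=\sum_i\pi_im^i$. Then

$$\sum_i\pi_i|c_t+Km_t^i|^2\ge\sum_i\pi_i|K(m_t^i-\bar m_t)|^2.$$

The time average of the right side tends to $\sum_i\pi_i\|L_i-\bar L\|^2$. Averaging (10) over $i$ and letting $\gamma\to0$ gives

$$\sum_i\pi_ij_i\ge\sum_i\pi_iJ(\bar L,L_i).$$

The function $\sum_i\pi_i\big(J(\Gamma,L_i)-j_i\big)$ is convex in $\Gamma\in\mathcal G$ and linear in $\pi$. By the minimax theorem, some $\Gamma\in\mathcal G$ satisfies $J(\Gamma,L_i)\le j_i$ for all $i$. Compactness of $\mathcal G$ extends this from finite families to all of $\mathcal S$. ■

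We can now solve the game. Define the *shortfall* of a defender as the supremum, over $\Psi\in\mathcal S$, of its damage under $\Psi$ minus the least damage that an admissible defender can achieve under $\Psi$. Zero shortfall is the analogue, for these stationary attackers, of the rationality criterion in [4], [9].

*Theorem 3:* Let $L^*=L(\Psi^*)$ minimize $\|\cdot\|$ over $\mathcal G$.

(a) GGS$(L^*)$ and the linear attack $\Psi^*$ form a saddle point. For every $\delta\in(0,1)$, the value is

$$J^*=J_{\rm off}-\|L^*\|^2. \tag{11}$$

(b) The least shortfall of an admissible defender is $\min_{\Gamma\in\mathcal G}\max_{\Gamma'\in\mathcal G}\|\Gamma-\Gamma'\|^2$. A GGS attains it.

*Proof:* By convexity, $\langle L^*,\Gamma'-L^*\rangle\ge0$ for all $\Gamma'\in\mathcal G$. So $J(L^*,\Gamma')\le J^*$, and Theorem 1 bounds the damage of GGS$(L^*)$ by $J^*$ against every attacker. By Theorem 2(a), the attack $\Psi^*$ causes damage at least $J^*$ to every admissible defender. This proves (a).

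By Theorems 1 and 2(a), the least damage under $\Psi$ is $J_{\rm off}-\|L(\Psi)\|^2$. By (3), GGS$(\Gamma)$ exceeds it by $\|\Gamma-L(\Psi)\|^2$. Theorem 2(b) shows that every admissible defender does no better than some such $\Gamma\in\mathcal G$. ■

The conclusion carries over to expected payoffs. Suppose the payoff is $J_0$ after an alarm and $\limsup_T\bar J_T$ otherwise. Since $J_0\le J^*$, Theorem 2(a) bounds the expected payoff below by $(1-\delta)J^*+\delta J_0$. The defender approaches this bound by raising the alarm at once with probability just below $\delta$, and otherwise playing GGS$(L^*)$ with a large threshold.

### C. Computing the Equilibrium

The set $\mathcal S$ is in general infinite dimensional, but $\mathcal G$ has a finite description. If $Y=0$, then $\mathcal S=\{0\}$ and $\mathcal G=\{L\}$. Assume that $Y\ne0$.

By spectral factorization [1], $YY^*=Y_oY_o^*$, where $Y_o$ is stable and has a rational left inverse $Y_o^-$ with no pole in $|q|<1$. Put $U=Y_o^-Y$. Then $Y=Y_oU$ and $UU^*=I$. We claim that

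$$\mathcal S=\{Y_o\Theta:\ \Theta\in H^\infty,\ \|U+\Theta\|_\infty\le1\}. \tag{12}$$

The inclusion from right to left is immediate. Conversely, (4) puts the range of $\Psi$ inside that of $Y_o$. So $\Psi=Y_o\Theta$ with $\Theta=Y_o^-\Psi$, and $\|U+\Theta\|_\infty\le1$. The function $\Theta$ is bounded on the circle and is an $H^\infty$ function divided by a polynomial without zeros in $|q|<1$. By Smirnov's theorem, it lies in $H^\infty$.

Choose a minimal realization $U_{-j}^\top=C_bA_b^{j-1}B_b$, $j\ge1$, of the anticausal part of $U$. It is empty if $U$ is causal. Define

$$Q_b=\sum_{j\ge0}(C_bA_b^j)^\top C_bA_b^j,\qquad Q_\iota=\sum_{j\ge0}A^jL_\iota(A^jL_\iota)^\top,\qquad Z^\circ=\sum_{j\ge0}A^jL_\iota U_j^\top,$$

$$\mathbf A=\begin{bmatrix}A_b&0\\L_\iota C_b&A\end{bmatrix},\qquad \mathbf B_Z=\begin{bmatrix}B_b\\Z\end{bmatrix}.$$

*Theorem 4:* The set $\mathcal G$ consists exactly of the matrices

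$$L+\sum_{j\ge0}A^j(Z-Z^\circ)(WY_o)_j^\top \tag{13}$$

for which some symmetric matrix $X$ satisfies

$$\begin{bmatrix}X-\mathbf AX\mathbf A^\top&\mathbf B_Z\\ \mathbf B_Z^\top&I\end{bmatrix}\succeq0,\qquad X\preceq\begin{bmatrix}Q_b^{-1}&0\\0&Q_\iota\end{bmatrix}. \tag{14}$$

Each point of $\mathcal G$ is produced by a rational $\Psi$. Consequently, $L^*$ and $J^*$ are given by a finite semidefinite program, and the equilibrium attack can be taken to be a linear system of finite order.

*Proof:* We use two classical results.

- *Nehari's theorem* [7], [14]. If $V$ is rational and bounded on the circle, then $\min_{\Theta\in H^\infty}\|V+\Theta\|_\infty$ is the supremum of $\operatorname{dist}(Vf,H^2)$ over unit vectors $f\in H^2$. A stable $\Theta$ attains the minimum.
- *The Beurling–Lax theorem* [14]. A closed shift-invariant subspace of finite codimension in $H^2$ equals $\Omega H^2$ for a square stable $\Omega$ with $\Omega^*\Omega=I$.

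For $\Theta\in H^\infty$, let $Z(\Theta)=\sum_{l\ge0}A^lL_\iota(U+\Theta)_l^\top$. Substituting $\Psi=Y_o\Theta$ in (5) gives (13) with $Z=Z(\Theta)$. By (12), it remains to find the values of $Z(\Theta)$ subject to $\|U+\Theta\|_\infty\le1$.

The columns of any such $Z$ lie in the range of $Q_\iota$. The same holds under (14), which implies $ZZ^\top\preceq Q_\iota$. Fix a $Z$ with this range property. Choose a polynomial $\Theta^0$ with $Z(\Theta^0)=Z$, and put $V=(U+\Theta^0)^\top$.

The subspace

$$\mathcal K=\Big\{g\in H^2:\ \sum_{l\ge0}A^lL_\iota g_l=0\Big\}$$

is closed, shift invariant and of finite codimension, so $\mathcal K=\Omega H^2$. Thus $Z(\Theta)=Z$ if and only if $(U+\Theta)^\top=V+\Omega\Theta^1$ for some $\Theta^1\in H^\infty$. Apply Nehari's theorem to $\Omega^*V$. A choice of norm at most one exists, and can then be taken rational, if and only if

$$\operatorname{dist}(Vf,\mathcal K)\le\|f\|_2\qquad\text{for all }f\in H^2. \tag{15}$$

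To compute this distance, let $g=Vf$ and put

$$\zeta_1=\sum_{j\ge0}A_b^jB_bf_j,\qquad \zeta_2=\sum_{l\ge0}A^lL_\iota g_l.$$

For $i\ge1$ we have $g_{-i}=C_bA_b^{i-1}\zeta_1$. The causal part of $g$ has squared distance $\zeta_2^\top Q_\iota^\dagger\zeta_2$ from $\mathcal K$, where $\dagger$ denotes the pseudoinverse. Hence

$$\operatorname{dist}(Vf,\mathcal K)^2=\zeta_1^\top Q_b\zeta_1+\zeta_2^\top Q_\iota^\dagger\zeta_2.$$

The coefficient of $f_j$ in $\zeta_2$ is $Z_j=\sum_{l\ge0}A^lL_\iota V_{l-j}$. It satisfies $Z_0=Z$ and $Z_{j+1}=AZ_j+L_\iota C_bA_b^jB_b$. Therefore

$$\begin{bmatrix}\zeta_1\\\zeta_2\end{bmatrix}=\sum_{j\ge0}\mathbf A^j\mathbf B_Zf_j.$$

Since $\zeta_2$ always lies in the range of $Q_\iota$, (15) is equivalent to

$$\sum_{j\ge0}\mathbf A^j\mathbf B_Z\mathbf B_Z^\top(\mathbf A^\top)^j\preceq\operatorname{diag}(Q_b^{-1},Q_\iota).$$

The matrix $\mathbf A$ has spectral radius less than one. So the left side is the smallest $X$ with $X\succeq\mathbf AX\mathbf A^\top+\mathbf B_Z\mathbf B_Z^\top$. A Schur complement gives (14). ■

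### D. When Every Attack Can Be Exposed

*Definition 4:* A *fresh statistic* is a scalar process $s=\psi\iota$, with $\psi$ stable, such that $s_t$ is uncorrelated with $y^\circ_{t'}$ for every $t'<t$ but is correlated with $y^\circ_{t'}$ for some $t'\ge t$.

Informally, the attacker knows something about the coming readings that does not depend on the commands, and that neither the past readings nor the protected meters reveal.

*Theorem 5:* The following are equivalent.

(a) Some admissible defender ensures against every attacker that, with probability one, either the alarm is raised or $T^{-1}\sum_{t\le T}|a_t|^2\to0$.

(b) $\mathcal S=\{0\}$.

(c) There is no fresh statistic.

When they hold, GGS$(L)$ is such a defender and $J^*=J_0$.

*Proof:* A linear attack $\Psi\ne0$ has positive power and avoids the alarm with probability at least $1-\delta$. So (a) implies (b).

If (b) holds, then (9) gives $\Phi=WG$ at every limit point. The average of $\rho_t^\top\nu_t$ then tends to $p$, as do those of $|\rho_t|^2$ and $|\nu_t|^2$. Thus $d$ and $a=W^{-1}d$ have zero power, which is (a). Also $\mathcal G=\{L\}$, so $J^*=J_0$.

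Next, for $s=\psi\iota$, the $j$th coefficient of $\beta=Y\psi^*$ is $\mathbb E[y^\circ_{t+j}s_t]$. So $s$ is fresh exactly when $\beta$ is causal and nonzero. In that case let $\Psi=-\epsilon\beta\psi\ne0$. Then

$$\Psi\Psi^*+\Psi Y^*+Y\Psi^*=(\epsilon^2\psi\psi^*-2\epsilon)\beta\beta^*\preceq0$$

for small $\epsilon>0$, so $\Psi\in\mathcal S$. Hence (b) implies (c).

Finally assume (c) and $Y\ne0$. On rows $f\in H^2$, let $\mathcal Tf$ be the causal part of $fU$. The adjoint $\mathcal T^*$ sends $\psi$ to the causal part of $\psi U^*$. Since $UU^*=I$, we have $\mathcal T^*\mathcal T=I-\mathcal H^*\mathcal H$, where $\mathcal Hf$ is the strictly anticausal part of $fU$. As $U$ is rational, the range of $\mathcal H^*$ is a finite-dimensional space of stable rows. In particular, $\mathcal T^*\mathcal T$ has closed range, equal to $(\ker\mathcal T)^\perp$.

Let $\zeta$ be a constant row orthogonal to $f(0)$ for every $f\in\ker\mathcal T$. Then $\zeta=\mathcal T^*\mathcal Tf'$ for some $f'$. The row $f'=\zeta+\mathcal H^*\mathcal Hf'$ is stable, and so is $\psi=\mathcal Tf'$. The equation $\mathcal T^*\psi=\zeta$ says that $U\psi^*$ is causal with constant term $\zeta^\top$. If $\zeta\ne0$, then $Y\psi^*=Y_oU\psi^*$ is causal and nonzero, contrary to (c). Hence the values $f(0)$, $f\in\ker\mathcal T$, span the whole space.

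Now let $\Theta$ be as in (12) and let $f\in\ker\mathcal T$. The rows $fU$ and $f\Theta$ are orthogonal in $L^2$, so

$$\|f\|_2^2\ge\|f(U+\Theta)\|_2^2=\|f\|_2^2+\|f\Theta\|_2^2.$$

Thus $f\Theta=0$. Stack such rows into a square matrix that is invertible at $q=0$. It follows that $\Theta$ vanishes near $0$, and hence everywhere. This proves (b). ■

*Corollary 1:* Suppose that there is one meter, that $\iota$ is scalar, and that $Y$ has no zero on the unit circle. Then the conditions of Theorem 5 hold if and only if $Y(q)$ has negative winding number about $0$ as $q$ runs counterclockwise around the circle.

*Proof:* Factor $Y=Y_+q^kY_-^*$, where $k$ is the winding number and $Y_\pm$ are stable with stable inverses. If $k\ge0$, then $\psi=1/Y_-$ gives a fresh statistic. If $k<0$ and $\beta=Y\psi^*$ is causal, then $\beta/Y_+=q^kY_-^*\psi^*$ is both causal and strictly anticausal, so $\beta=0$. ■

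The function-theoretic fact behind this corollary is Poreda's characterization of badly approximable functions [15].

## IV. Analytical Evaluation

We apply the results to a linearized one-bus regulator,

$$x_{t+1}=\alpha x_t+u_t+w_t,\qquad z_t=x_t+a_t+v_t,$$

with $0<|\alpha|<1$ and $K\ne0$. Here $x$ is the voltage deviation, $w$ is a load disturbance of unit variance, and $v$ is transmission noise. As in [9], the attacker reads the actual voltage $x_t$. It also has a load sensor $r$ with noise $n$. The processes $w$, $v$ and $n$ are independent Gaussian white noises of positive variance, so (A1) and (A2) hold.

The voltage reading depends on the commands, so $N$ discards it. The usable signal is the whitened load reading.

### A. Influence of the Sensor's Accuracy

Let $r_t=w_{t-1}+n_t$, and let $\theta=1/\operatorname{Var}(r_t)\in(0,1)$ be the fraction of the load variance that it explains. Then $\iota=\sqrt\theta\,r$, $Y=\sqrt\theta/(1-\alpha q)$ and $U=1$. By (12), the linear attacks are $\Psi=(\phi-1)Y$ with $\phi\in H^\infty$ and $\|\phi\|_\infty\le1$.

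We have $L=\alpha W(\alpha)/(1-\alpha^2)$ and $L_\iota=\alpha\sqrt\theta$. So (5) gives

$$L(\Psi)=\big(1-\theta+\theta\phi(\alpha)\big)L,\qquad \mathcal G=\{gL:\ 1-2\theta\le g\le1\}.$$

By Theorem 3,

$$L^*=(1-2\theta)_+L,\qquad J^*=J_{\rm off}-(1-2\theta)_+^2\,(J_{\rm off}-J_0).$$

An equilibrium attack replaces the part $\hat v=Y\iota$ of the voltage that the load sensor explains by $k\hat v+b$, with $k=\max\{-1,\,1-1/\theta\}$. The form of attack postulated in [9] is therefore optimal here among all attacks, once it is applied to $\hat v$ and $b$ is Gaussian noise. The meter has no value against the worst attacker exactly when $\theta\ge1/2$.

Table I compares three gains. With the nominal gain, the worst-case damage exceeds $J_{\rm off}$ as soon as $\theta>1/4$. The attack that causes it leaves the law of the readings unchanged, so no better detector would help.

**TABLE I**
Performance of GGS for $\theta\le1/2$, in units of $J_{\rm off}-J_0$

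| Gain | Excess over $J_0$, no attack | Excess over $J_0$, worst attack | Shortfall |
|---|---|---|---|
| $L$ (nominal) | $0$ | $4\theta$ | $4\theta^2$ |
| $(1-\theta)L$ (least shortfall) | $\theta^2$ | $4\theta-3\theta^2$ | $\theta^2$ |
| $(1-2\theta)L$ (equilibrium) | $4\theta^2$ | $4\theta-4\theta^2$ | $4\theta^2$ |

### B. Influence of the Sensor's Phase

Now let $r_t=w_{t-1}+\mu w_{t-2}+n_t$. Then

$$Y=\frac{1+\mu/q}{(1-\alpha q)F^*}.$$

If $|\mu|>1$, the winding number is $-1$. By Corollary 1, $J^*=J_0$, however small the positive variance of $n$ is.

If $|\mu|<1$, then $s=r/(1+\mu q)$ is fresh, with $\beta=1/(1-\alpha q)$. The attack built from it in the proof of Theorem 5 equals $-\epsilon x^\circ$ plus noise independent of $x^\circ$. So $(1-\epsilon)L\in\mathcal G$ for small $\epsilon>0$. Hence $J^*>J_0$, however large the variance of $n$ is.

## V. Conclusion

For known stable linear Gaussian plants satisfying (A1) and (A2), the unrestricted false data injection game reduces to finding a point of least norm in a computable convex set of Kalman gains. Linear attacks and threshold detectors suffice for equilibrium, provided the attack acts on the usable signal and the defender adjusts its gain. The same set measures how close a defender can come to a best response. Whether any undetectable attack of positive power exists is decided by the presence of a fresh statistic, which can depend on the phase of the attacker's sensors regardless of their accuracy.

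We have not treated finite-horizon rates, non-Gaussian noise or attacks on the actuators. Another open case is that of several attackers who cannot pool their observations. They may be able to signal to one another through the plant, so the reduction to linear attacks does not directly apply.
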